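# A sharp over-relaxation threshold and a multistep barrier for a Halpern algorithm for split equality problems in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the relaxation parameters in the Halpern algorithm of Taiwo, Jolaoso and Mewomo can be pushed when the mappings are Bregman firmly nonexpansive. Let $E$ be $p$-uniformly convex and uniformly smooth, and let $1+1/\sigma(E)$ be the best constant in the triangle inequality for its Bregman distance. If the step sizes stay away from the ends of their range, strong convergence persists for relaxation parameters in any compact subset of $(-\sigma(E),1)$. For every constant parameter below $-\sigma(E)$, we construct a maximal monotone operator on $\ell_p(E)$ which has a zero and makes the iterates grow exponentially. The endpoint is not decided. In infinite-dimensional $L_p$ spaces with $p>2$, memory does not help: every stable multistep or inertial scheme with constant coefficients whose effective step exceeds $1+\sigma(L_p)$ fails in the same way. We show that $\sigma(L_4)=0.4354\ldots$, that $\sigma(L_p)\sim(\log p)/(2p)$, and that the value $1$ occurs only for Hilbert spaces with $p=2$.

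**Keywords** Split equality problem · Halpern algorithm · Bregman distance · Over-relaxation · Inertial method · Maximal monotone operator

**Mathematics Subject Classification** 47H05 · 47J25 · 46B20 · 65J15

## 1 Introduction

Let $E_1,E_2,E_3$ be $p$-uniformly convex and uniformly smooth real Banach spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Given proper, convex, lower semicontinuous functions $f,g$ and mappings $T_1,T_2$ on $E_1,E_2$, respectively, we consider the problem

$$\text{find } x\in F(T_1)\cap\operatorname{Argmin}f,\quad y\in F(T_2)\cap\operatorname{Argmin}g\quad\text{with}\quad Ax=By. \tag{1.1}$$

Its solution set is denoted by $\Omega$. The problem descends from the split feasibility problem of Censor and Elfving (1994), which Schöpfer et al. (2008) carried over to Banach spaces. Split equality fixed point problems in Hilbert spaces were treated by Moudafi and Al-Shemas (2013) and by Zhao (2015).

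Let $J$ denote the duality mapping of power $p$, and put $r_n=Ax_n-By_n$. To solve (1.1), Taiwo et al. (2019) proposed the algorithm

$$\begin{cases}
u_n=\operatorname{prox}_{\gamma_nf}J^{-1}(Jx_n-\gamma_nA^*Jr_n),\\
Jx_{n+1}=\alpha_nJu+(1-\alpha_n)[\beta_nJu_n+(1-\beta_n)JT_1u_n],\\
v_n=\operatorname{prox}_{\gamma_ng}J^{-1}(Jy_n+\gamma_nB^*Jr_n),\\
Jy_{n+1}=\alpha_nJv+(1-\alpha_n)[\delta_nJv_n+(1-\delta_n)JT_2v_n].
\end{cases}\tag{1.2}$$

They require $\beta_n,\delta_n\in(0,1)$, which is natural for quasi-nonexpansive mappings. Their Corollary 3.3 and both of their applications concern firmly nonexpansive mappings, but keep the same range.

In Hilbert spaces, firmly nonexpansive mappings allow much more. The proximal point method tolerates every $\beta\in(-1,1)$ (Eckstein and Bertsekas 1992). With $\alpha_n=1/(n+1)$, Halpern's method even tolerates the reflection $\beta=-1$ (Wittmann 1992). One may also add inertia (Alvarez and Attouch 2001), or combine inertia with relaxation (Attouch and Cabot 2020).

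Less is known for Bregman distances. Under-relaxed Bregman projections were studied by De Pierro and Iusem (1986) and Censor and Herman (2002), and reflected Bregman resolvents appear in Niwa and Kleijn (2018). The closest result known to us concerns explicit gradient steps. Bauschke et al. (2017) showed that these may be lengthened by an amount given by a symmetry coefficient, which Nilsson and Giselsson (2025) computed for power functions. That is a sufficient condition for relatively smooth minimization. We know of no sharp threshold for resolvents outside Hilbert spaces.

Our aim is to find this threshold and to ask whether earlier iterates can be used to pass it. The relevant constant is the largest number $\sigma(E)\ge0$ such that

$$\sigma(E)\,\Delta_p(x,z)\le(1+\sigma(E))\,[\Delta_p(x,y)+\Delta_p(y,z)]\qquad(x,y,z\in E),\tag{1.3}$$

where $\Delta_p$ is the Bregman distance. We write $\sigma_p=\sigma(\mathbb R)$.

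For negative results it suffices to take $A=B=0$ and $f=g=0$ in (1.2). We then allow any fixed affine combination of past values in the square bracket:

$$Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\sum_{i=0}^k\big[a_iJx_{n-i}+b_iJTx_{n-i}\big],\qquad x_n=u\ \ (n\le1).\tag{1.4}$$

The *gain* of this scheme is

$$\kappa=\frac{\sum_ib_i}{\sum_i(i+1)(a_i+b_i)},\tag{1.5}$$

provided the denominator is nonzero. It is the effective step length: if $\alpha_n=0$ and $Jx-JTx$ has a constant value $w$, the recursion has the solutions $Jx_n=\xi-n\kappa w$. The bracket in (1.2) with $\beta_n=\beta$ has gain $1-\beta$.

We prove the following.

1. For Bregman firmly nonexpansive mappings, and under a mild step size condition, (1.2) converges strongly when $\beta_n$ and $\delta_n$ stay in compact subsets of $(-\sigma(E_1),1)$ and $(-\sigma(E_2),1)$.
2. In $\ell_p(E)$, which has the same constant as $E$, every $\beta<-\sigma(E)$ leads to exponential growth for some resolvent.
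3. In infinite-dimensional $L_p$ with $p>2$, the same happens for every stable scheme (Definition 2.3) of gain greater than $1+\sigma_p$, however long its memory.

Thus plain over-relaxation already reaches the supremum of the admissible gains in $L_p$. We also exhibit a space in which no $\beta<0$ is admissible. Our results do not cover the endpoint $\beta=-\sigma(E)$, or coefficients that adapt to the iterates.

Our counterexamples come from a separation argument. The separating functionals are multipliers of the kind introduced by Zames and Falb (1968). In Euclidean spaces, the idea of obtaining destabilizing nonlinearities by duality and shift symmetry appears in Kharitenko and Scherer (2024); see also the cycles of Goujaud et al. (2023). Since $J$ is nonlinear here, we replace frequency domain tests by a test sequence that detects only the gain of the scheme.

## 2 Preliminaries

In this section, we fix notation and collect the facts used later. All spaces are real, nonzero, $p$-uniformly convex and uniformly smooth, with $p\ge2$ and $1/p+1/q=1$. The mapping $J$ is the gradient of $\|\cdot\|^p/p$. It is a bijection onto the dual, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The Bregman distance

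$$\Delta_p(x,y)=\tfrac1p\|x\|^p-\langle x,Jy\rangle+\tfrac1q\|y\|^p$$

is a convex function of $Jy$. It satisfies

$$\Delta_p(x,z)=\Delta_p(x,y)+\Delta_p(y,z)+\langle x-y,Jy-Jz\rangle.\tag{2.1}$$

By Xu (1991), $p$-uniform convexity is equivalent to $\Delta_p(x,y)\ge c\|x-y\|^p$ for some $c>0$. It also gives a constant $C_q>0$ with

$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle J^{-1}\xi,\eta\rangle+C_q\|\eta\|^q\qquad(\xi,\eta\in E^*).\tag{2.2}$$

Products such as $E_1\times E_2$ and $E^d$ carry the $\ell_p$-sum norm. In these spaces and in $\ell_p(E)$, the mapping $J$ acts coordinatewise and $\Delta_p$ is the sum of the coordinate distances. They are therefore $p$-uniformly convex. They are uniformly smooth because their duals are uniformly convex (Day 1941).

We write $\operatorname{prox}_{\gamma f}x$ for the minimizer of $\gamma f+\Delta_p(\cdot,x)$. The set $\hat F(T)$ consists of the weak limits of sequences $\{x_n\}$ with $x_n-Tx_n\to0$.

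**Definition 2.1** The class $\mathcal B(E)$ consists of the mappings $T:E\to E$ with $\hat F(T)=F(T)\neq\emptyset$ and

$$\langle z-Tx,JTx-Jx\rangle\ge0\qquad(x\in E,\ z\in F(T)).\tag{2.3}$$

By (2.1), inequality (2.3) says that $\Delta_p(z,Tx)+\Delta_p(Tx,x)\le\Delta_p(z,x)$. The set $F(T)$ is the intersection of the half-spaces (2.3), so it is closed and convex.

The class $\mathcal B(E)$ contains every Bregman firmly nonexpansive mapping with a fixed point. In particular, it contains the resolvent $\operatorname{Res}_M=(J+M)^{-1}J$ of every maximal monotone operator $M$ with a zero, and $F(\operatorname{Res}_M)=M^{-1}0$ (Bauschke et al. 2003; Reich and Sabach 2011).

The next lemma relates (1.3) to the shape of Bregman balls. Qualitative relations of this kind are known in Monge–Ampère theory (see Forzani and Maldonado 2004).

**Lemma 2.2** *For $s\ge0$ and $x,y,z\in E$, define $x_s=y+s(y-x)$ and $Jz_s=Jy+s(Jy-Jz)$. Each of the following is equivalent to $s\le\sigma(E)$:*

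(a) *$(1+s)\langle x-y,Jy-Jz\rangle\le\Delta_p(x,z)$ for all $x,y,z$;*

(b) *$\Delta_p(x_s,y)\le\Delta_p(x,y)$ for all $x,y$;*

(c) *$\Delta_p(y,z_s)\le\Delta_p(y,z)$ for all $y,z$.*

*Moreover, $\sigma(\ell_p(E))=\sigma(E)\le\sigma_p=\sigma(L_p)\le1$. The equality $\sigma(E)=1$ holds if and only if $p=2$ and $E$ is a Hilbert space.*

*Proof* By (2.1), condition (a) is (1.3) with $s$ in place of $\sigma(E)$. The values of $s$ satisfying it form a closed interval containing $0$. Applying (2.1) also to $(x_s,y,z)$ and $(x,y,z_s)$, we obtain

$$\begin{aligned}\Delta_p(x,z)-(1+s)\langle x-y,Jy-Jz\rangle
&=\Delta_p(x,y)-\Delta_p(x_s,y)+\Delta_p(x_s,z)\\
&=\Delta_p(y,z)-\Delta_p(y,z_s)+\Delta_p(x,z_s).\end{aligned}\tag{2.4}$$

Hence (b) and (c) each imply (a). The converses follow on taking $z=x_s$ and $x=z_s$, respectively.

Condition (b) passes to subspaces, and it can be summed or integrated. With $y=0$ it gives $s\le1$. If it holds for $s=1$, it holds with equality by symmetry, so

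$$\|y+h\|^p-\|y-h\|^p=2p\langle h,Jy\rangle .$$

The left side is symmetric in $y$ and $h$. Thus $\langle h,Jy\rangle$ is an inner product with $\langle y,Jy\rangle=\|y\|^p$, which forces $p=2$. The converse is clear. □

**Definition 2.3** A *scheme* is a pair of real polynomials $a(\zeta)=\sum_{i=0}^ka_i\zeta^i$ and $b(\zeta)=\sum_{i=0}^kb_i\zeta^i$ with $a(1)+b(1)=1$ and $b_0\ne0$. It is

1. *stable* if $1-\zeta a(\zeta)\neq0$ for all complex $|\zeta|\le1$;
2. *memoryless* if $a=\beta$ and $b=1-\beta$ are constants;
3. the *reflection* if it is memoryless with $\beta=-1$.

Stability means that the recursion (1.4) with $\alpha_n=0$ and $T=0$ tends to $0$ from all initial values.

**Lemma 2.4** (Saejung and Yotkaew 2012) *Let $V_n\ge0$ and $V_{n+1}\le(1-\alpha_n)V_n+\alpha_nt_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Suppose that $\limsup_jt_{n_j}\le0$ for every subsequence with $\liminf_j(V_{n_j+1}-V_{n_j})\ge0$. Then $V_n\to0$.*

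## 3 Main results

We first enlarge the range of the parameters in (1.2). Let $C_q$ and $D_q$ be constants for (2.2) in $E_1^*$ and $E_2^*$, and put

$$K_n=C_q\|A^*Jr_n\|^q+D_q\|B^*Jr_n\|^q.$$

**Theorem 3.1** *In problem (1.1), let $T_i\in\mathcal B(E_i)$ for $i=1,2$, and let $\Omega\ne\emptyset$. Let $\{(x_n,y_n)\}$ be generated by (1.2) from any starting point. Suppose that, for some $\epsilon\in(0,1)$,*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$-(1-\epsilon)\sigma(E_1)\le\beta_n\le1-\epsilon$ and $-(1-\epsilon)\sigma(E_2)\le\delta_n\le1-\epsilon$;*

(iii) *$\gamma_n\ge\epsilon$ and $\gamma_n^{q-1}K_n\le(1-\epsilon)q\|r_n\|^p$.*

*Then $\{(x_n,y_n)\}$ converges strongly to the minimizer of $\Delta_p(\cdot,(u,v))$ over $\Omega$.*

Condition (iii) needs no operator norms. For small $\epsilon$, it is met by taking $\gamma_n^{q-1}=q\|r_n\|^p/(2K_n)$ when $r_n\ne0$, and $\gamma_n=1$ otherwise.

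*Proof* The new ingredient is (3.1) below; the rest follows the plan of Taiwo et al. (2019).

Let $T\in\mathcal B(E)$ and $x^*\in F(T)$. The function

$$\beta\mapsto\Delta_p\big(x^*,J^{-1}(\beta Jz+(1-\beta)JTz)\big)-\Delta_p(x^*,z)$$

is convex and vanishes at $1$. At $0$ it is at most $-\Delta_p(Tz,z)$. At $-\sigma(E)$ it is at most $0$, by (2.3), Lemma 2.2(c) and the second line of (2.4) with $x=x^*$ and $y=Tz$. Therefore, for $-(1-\epsilon)\sigma(E)\le\beta\le1-\epsilon$,

$$\Delta_p\big(x^*,J^{-1}(\beta Jz+(1-\beta)JTz)\big)\le\Delta_p(x^*,z)-\epsilon\Delta_p(Tz,z).\tag{3.1}$$

We now work in $E_1\times E_2$. Put $\mathbf x_n=(x_n,y_n)$, $\mathbf u=(u,v)$, $\mathbf u_n=(u_n,v_n)$, $T=T_1\times T_2$ and $H(x,y)=f(x)+g(y)$. Let $\mathbf s_n$ be the pair to which the proximal mappings are applied, and let $J\mathbf w_n$ be the pair of square brackets in (1.2). Let $\mathbf z$ minimize $\Delta_p(\cdot,\mathbf u)$ over the closed convex set $\Omega$, and set $V_n=\Delta_p(\mathbf z,\mathbf x_n)$.

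From (2.2) and (iii),

$$\Delta_p(\mathbf z,\mathbf s_n)\le V_n-\gamma_n\|r_n\|^p+\gamma_n^qK_n/q\le V_n-\epsilon\gamma_n\|r_n\|^p.$$

Since $J\mathbf s_n-J\mathbf u_n\in\gamma_n\partial H(\mathbf u_n)$, identity (2.1) gives

$$\Delta_p(\mathbf z,\mathbf u_n)\le\Delta_p(\mathbf z,\mathbf s_n)-\Delta_p(\mathbf u_n,\mathbf s_n)-\gamma_n(H(\mathbf u_n)-\min H).$$

Combining these with (3.1), we get $\Delta_p(\mathbf z,\mathbf w_n)\le V_n-\epsilon d_n$, where

$$d_n=\gamma_n\|r_n\|^p+\Delta_p(\mathbf u_n,\mathbf s_n)+(H(\mathbf u_n)-\min H)+\Delta_p(T\mathbf u_n,\mathbf u_n).$$

Convexity and the subgradient inequality in the dual variable then yield

$$V_{n+1}\le\alpha_n\Delta_p(\mathbf z,\mathbf u)+(1-\alpha_n)(V_n-\epsilon d_n),\tag{3.2}$$

$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\langle\mathbf x_{n+1}-\mathbf z,J\mathbf u-J\mathbf z\rangle.\tag{3.3}$$

By (3.2), $\{V_n\}$ is bounded, and so are all the sequences of points above.

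Consider a subsequence along which $\liminf(V_{n+1}-V_n)\ge0$. Along it, (3.2) gives $d_n\to0$. By (iii), $\|J\mathbf s_n-J\mathbf x_n\|^q=O(\gamma_n\|r_n\|^p)$. Hence the mutual distances of $\mathbf x_n,\mathbf s_n,\mathbf u_n,T\mathbf u_n,\mathbf w_n,\mathbf x_{n+1}$ tend to $0$, while $r_n\to0$ and $H(\mathbf u_n)\to\min H$.

Every weak cluster point $\bar{\mathbf x}$ of $\mathbf x_{n+1}$ along this subsequence therefore lies in $\Omega$. It satisfies $\langle\bar{\mathbf x}-\mathbf z,J\mathbf u-J\mathbf z\rangle\le0$ by the choice of $\mathbf z$. Lemma 2.4 and (3.3) give $V_n\to0$. □

Our main theorem shows that the constant $\sigma$ cannot be improved.

**Theorem 3.2** *Let $E$ and $X$ be $p$-uniformly convex and uniformly smooth, and let $X$ contain an isometric copy of $\ell_p(E)$. Let $\alpha_n\in[0,1)$ with $\alpha_n\to0$. Consider a scheme which is stable or is the reflection, and whose gain satisfies*

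$$\kappa>1+\sigma(E).$$

*Then there are $T\in\mathcal B(X)$ with $T0=0$, and $u\in X$, such that the sequence (1.4) satisfies $\liminf\|x_n\|^{1/n}>1$.*

*Moreover, $T$ can be taken to be the resolvent of a maximal monotone operator in each of the following cases:*

(i) *the scheme is memoryless;*

(ii) *$p>2$ and $\sigma(E)=\sigma_p$, for instance $E=\mathbb R$;*

(iii) *$\sigma(E)=0$.*

The proof uses two lemmas, stated under the hypotheses of the theorem. Put

$$P(\zeta)=1-\zeta a(\zeta),\qquad N(\zeta)=P(\zeta)-\zeta b(\zeta).$$

Then $P$ has no zero in the open unit disc, and

$$P(1)=b(1)\ne0,\qquad N(1)=0,\qquad N'(1)=-P(1)/\kappa.\tag{3.4}$$

Let $S$ be the shift $(S\nu)(i)=\nu(i-1)$. With a sequence $\nu:\mathbb Z\to(E^d)^*$ we associate

$$Y=J^{-1}P(S)\nu,\qquad W=-N(S)\nu.\tag{3.5}$$

We call $\nu$ a *profile* if it is $q$-summable; any $d\ge1$ is allowed. For a profile, set

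$$\Gamma_m=\langle Y-S^mY,\,W-S^mW\rangle\quad(m\ge1),\qquad\Gamma_\infty=2\langle Y,W\rangle .$$

Since $\langle S^mY,W\rangle\to0$ as $|m|\to\infty$, the function $\Gamma$ is continuous on the compact space $\overline{\mathbb N}=\{1,2,\dots,\infty\}$.

**Lemma 3.3** *If some profile has $\Gamma_\infty>0$, then the first conclusion of Theorem 3.2 holds. If some profile has $\Gamma>0$ on all of $\overline{\mathbb N}$, it holds with $T$ a resolvent.*

*Proof* We build a growing travelling wave, and then add one coordinate to correct finitely many inequalities.

For $\rho>1$, put $Y^\rho=J^{-1}P(S/\rho)\nu$ and $W^\rho=-N(S/\rho)\nu$. These tend to $Y$ and $W$ as $\rho\downarrow1$, so $\langle Y^\rho,W^\rho\rangle>0$ for $\rho$ near $1$. Under the second hypothesis we also have, for $\rho$ near $1$,

$$\inf_{m\ge1}\Gamma_m^\rho>0,\qquad\text{where }\ \Gamma^\rho_m=\langle Y^\rho-\rho^{-(q-1)m}S^mY^\rho,\ W^\rho-\rho^{-m}S^mW^\rho\rangle.\tag{3.6}$$

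Indeed, replacing $Y^\rho,W^\rho$ by $Y,W$ causes an error that is small uniformly in $m$. The resulting expression is at least $\langle Y,W\rangle/2$ for $m\ge m_0$, with $m_0$ independent of $\rho$. For each $m<m_0$ it tends to $\Gamma_m$. Fix such a $\rho$.

Put $z_n=\rho^{(q-1)n}S^{-n}Y^\rho$ for $n\ge1$, and $z_n=z_1$ for $n\le1$. Define

$$\xi_{n+1}=\alpha_nJu+(1-\alpha_n)\sum_i(a_i\xi_{n-i}+b_iJz_{n-i}),\qquad\xi_n=Ju\ \ (n\le1),\tag{3.7}$$

and $w_n=\xi_n-Jz_n$. For the moment we take $u=0$.

For $n>k$, the sequence $\xi^0_n=\rho^nS^{-n}(JY^\rho+W^\rho)$ satisfies the recursion (3.7) with $\alpha_n=0$. Thus $e_n=\xi_n-\xi_n^0$ obeys

$$e_{n+1}=(1-\alpha_n)\sum_ia_ie_{n-i}-\alpha_n\xi^0_{n+1}.$$

The companion operator of $(a_0,\dots,a_k)$ has spectral radius at most $1$, so its norm is less than $\rho$ in an equivalent norm. As $\alpha_n\to0$, it follows that $\|e_n\|=o(\rho^n)$.

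Consequently, $\rho^{-ql}\langle z_l,w_l\rangle\to\langle Y^\rho,W^\rho\rangle$ and

$$\rho^{-ql}\langle z_l-z_j,w_l-w_j\rangle=\Gamma^\rho_{l-j}+o(1)\qquad(l\to\infty),$$

uniformly in $1\le j<l$. Hence the inequalities

$$\langle z_l,w_l\rangle>0\qquad(l\ge1)\tag{3.8}$$

have only finitely many exceptions. Under the second hypothesis, so do the inequalities

$$\langle z_l-z_j,w_l-w_j\rangle>0\qquad(1\le j<l).\tag{3.9}$$

To remove the exceptions, define $c_n=1$ for $n\le1$ and

$$c_{n+1}=\alpha_n+(1-\alpha_n)\sum_i(a_i+tb_i)c_{n-i}.$$

Since $b(1)\ne0$ and $b_0\ne0$, each $c_n$ with $n\ge1$ is a polynomial in $t$ of degree exactly $n-1$. Choose $t\in(0,1)$ so that $c_1,c_2,\dots$ are distinct and nonzero.

Append to $z_n$ the real coordinate $RJ^{-1}(tc_n)$, where $R>0$, and take $u=(0,R)$. Then (3.7) appends $R^{p-1}c_n$ to $\xi_n$ and $(1-t)R^{p-1}c_n$ to $w_n$. Each left side in (3.8) and (3.9) increases by a positive multiple of $R^p$. For large $R$, no exception remains.

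The space $\ell_p(\mathbb Z;E^d)\times\mathbb R$ is isometric to a subspace of $X$. Regard $u$ and $z_n$ as points of $X$, and define $\xi_n,w_n\in X^*$ by the same formulas. Their restrictions to the subspace are the previous functionals, so the inequalities persist. Put $x_n=J^{-1}\xi_n$. These points are distinct and nonzero for $n\ge1$, and (3.8) gives

$$\|x_n\|\ge\|z_n\|\ge\rho^{(q-1)n}\|Y^\rho\|.$$

Under the first hypothesis, define $Tx_n=z_n$ and $Tx=0$ at all other points. Every bounded set contains only finitely many $x_n$, and $z_n\ne x_n$. Hence $\hat F(T)=F(T)=\{0\}$, and (2.3) follows from (3.8).

Under the second hypothesis, the pairs $(0,0)$ and $(z_n,w_n)$ form a monotone set. Let $M$ be a maximal monotone extension of it and $T=\operatorname{Res}_M$. Then $Tx_n=z_n$.

In both cases, (3.7) is (1.4). □

For a probability vector $\lambda$ on $\overline{\mathbb N}$, let

$$\mathcal L=I-\tfrac12\sum_{m<\infty}\lambda_m(S^m+S^{-m}).$$

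This operator multiplies constant sequences by $\lambda_\infty$. For a profile, $\sum_{m\in\overline{\mathbb N}}\lambda_m\Gamma_m=2\langle\mathcal LY,W\rangle$.

**Lemma 3.4** *Suppose that $\langle\mathcal LY,W\rangle\le0$ for all profiles. Let $\nu:\mathbb Z\to E^*$ have bounded variation, define $Y,W$ by (3.5), and let $Y_\pm$ be the limits of $Y$ at $\pm\infty$. Then*

$$\kappa\sum_i\big\langle\mathcal L(Y-Y_+)(i),W(i)\big\rangle\le\lambda_\infty\Delta_p(Y_+,Y_-).\tag{3.10}$$

*Proof* By (3.4), $W$ is summable and $\kappa\sum_iW(i)=JY_--JY_+$.

Let $\chi(i)=(1-|i|/L)_+$ for an integer $L$, and let $Y^L,W^L$ correspond to the profile $\chi\nu$. As $L\to\infty$, we have $Y^L=\chi^{q-1}Y+o(1)$ uniformly. If $N_j$ are the coefficients of $N$, then

$$W^L(i)=\chi(i)W(i)+\sum_jN_j\,[\chi(i)-\chi(i-j)]\,\nu(i-j).$$

The last sum is $O(1/L)$ and is supported on $O(L)$ indices. By (3.4), it equals

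- $-(JY_-+o(1))/(\kappa L)$ for $-L+k<i\le0$,
- $(JY_++o(1))/(\kappa L)$ for $k<i\le L$,

where now $o(1)\to0$ as $|i|\to\infty$. Since $\int_0^1t^{q-1}dt=1/q$, for each integer $m$ we obtain

$$\langle S^mY^L,W^L\rangle\to\sum_i\langle Y(i-m),W(i)\rangle+\frac{\|Y_+\|^p-\|Y_-\|^p}{q\kappa}.$$

The left sides are bounded uniformly in $m$ and $L$. By dominated convergence,

$$\kappa\sum_i\langle\mathcal LY(i),W(i)\rangle\le\frac{\lambda_\infty}q\big(\|Y_-\|^p-\|Y_+\|^p\big).$$

Subtracting $\lambda_\infty\langle Y_+,JY_--JY_+\rangle$ from both sides gives (3.10). □

*Proof of Theorem 3.2* We divide the proof into six steps.

**Step 1: the first conclusion for stable schemes.** The function

$$\Psi(\zeta)=\frac{N(\zeta)}{(1-\zeta)P(\zeta)}=\sum_{j\ge0}\psi_j\zeta^j$$

has geometrically decaying coefficients, with $\psi_0=1$ and $\sum_j\psi_j=1/\kappa$. The coefficients of $1/P$ are summable too. Hence every sequence $Y$ that is constant near $-\infty$ and near $+\infty$ arises in Lemma 3.4, with

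$$W=-\Psi(S)(I-S)JY.\tag{3.11}$$

Suppose that no profile has $\Gamma_\infty>0$. Then (3.10) holds with $\lambda_\infty=1$ and $\mathcal L=I$. Take $Y(i)=z$ for $i<0$, $Y(0)=y$ and $Y(i)=x$ for $i>0$. Then $W(i)=0$ for $i<0$ and $W(0)=Jz-Jy$, so (3.10) reads

$$\kappa\langle y-x,Jz-Jy\rangle\le\Delta_p(x,z).$$

By Lemma 2.2, $\kappa\le1+\sigma(E)$, a contradiction. Lemma 3.3 now applies. The reflection is covered by case (i).

**Step 2: separation.** Assume that no profile has $\Gamma>0$ on $\overline{\mathbb N}$. By Lemma 3.3, it suffices to reach a contradiction in cases (i)–(iii).

The functions $\Gamma$ form a convex cone in $C(\overline{\mathbb N})$. Indeed, $\Gamma$ is $q$-homogeneous in $\nu$, and placing two profiles in separate coordinates adds their functions. This cone misses the open cone of strictly positive functions. The Hahn–Banach theorem gives a probability vector $\lambda$ on $\overline{\mathbb N}$ with $\sum\lambda_m\Gamma_m\le0$ for all profiles. Thus (3.10) holds for this $\lambda$.

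**Step 3: case (i).** Here $\beta=-s$ and $\kappa=1+s$, with $\sigma(E)<s\le1$. For $y\in E$ and $\eta\in E^*$, put

$$z(r)=J^{-1}(Jy+r\eta),\qquad x(r)=J^{-1}(Jy-sr\eta),\qquad\Phi(r)=\Delta_p(y,x(r))-\Delta_p(y,z(r)).$$

By Lemma 2.2(c), we can choose $y,\eta$ with $\Phi(1)>0=\Phi(0)$. The mean value theorem, applied after the last zero of $\Phi$ in $[0,1]$, gives $r>0$ with $\Phi(r)>0$ and $\Phi'(r)>0$.

Write $x=x(r)$ and $z=z(r)$. Since $\langle y-x,\eta\rangle\ge0$ and $s\le1$,

$$\langle2y-x-z,\eta\rangle\ge s\langle y-x,\eta\rangle-\langle z-y,\eta\rangle=\Phi'(r)>0.$$

Let $\nu(i)=Jz/\kappa$ for $i<0$ and $\nu(i)=Jx/\kappa$ for $i\ge0$. As $P=1+s\zeta$ and $N=1-\zeta$, the sequence $Y$ takes the values $z,y,x$ as in Step 1. The sequence $W$ vanishes except for $W(0)=r\eta$. By (2.4) with $x=z_s$, inequality (3.10) becomes

$$\lambda_\infty\Phi(r)+(1-\lambda_\infty)\frac{\kappa r}2\langle2y-x-z,\eta\rangle\le0,$$

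which is impossible.

**Step 4: $\lambda_\infty>0$.** From now on the scheme is stable and (ii) or (iii) holds. In particular, $\sigma(E)<1$.

For $x,h\in E$, let $\varphi(t)=\langle h,J(x+th)\rangle$, a continuous nondecreasing function. Every bounded monotone real sequence $G$, with limits $G_\pm$, satisfies

$$-\kappa\sum_i\mathcal L(G-G_+)(i)\,\big[\Psi(S)(I-S)\varphi(G)\big](i)\le\lambda_\infty\Delta_p(x+G_+h,\,x+G_-h).\tag{3.12}$$

If $G$ is constant near $\pm\infty$, this is (3.10) for $Y=x+Gh$, by (3.11). In general, replace $G$ by its limits outside $[-L,L]$ and let $L\to\infty$. The truncations converge uniformly, and the corresponding sequences $(I-S)\varphi(G)$ converge in $\ell_1$.

Suppose that $\lambda_\infty=0$. Then (3.12) is linear in $\varphi$ and holds for all translates of $\varphi$, so it holds for mollifications of $\varphi$. Some $\varphi$ is not affine, since otherwise Lemma 2.2(b) would hold with $s=1$. We mollify it, translate it, and replace $h$ by a suitable nonzero multiple. This gives a smooth $\varphi$ that satisfies (3.12) and has $\varphi''>0$ on $[-1,1]$.

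Let $\omega(t)=-\tanh t$. For $\tau>0$, put

$$\Theta_\tau(t)=\frac{\omega(t+\tau)+\omega(t-\tau)-2\omega(t)}{\tanh^2\tau}=\frac{2\tanh t\,(1-\tanh^2t)}{1-\tanh^2t\,\tanh^2\tau}.$$

These functions are odd, and the first formula shows that they are bounded and Lipschitz uniformly in $\tau$. For $G(i)=\omega(i/L)$, the left side of (3.12) is therefore

$$\frac12\sum_m\lambda_m\tanh^2(m/L)\Big[\int_{\mathbb R}\Theta_{m/L}\,d(\varphi\circ\omega)+O(1/L)\Big],$$

with an error uniform in $m$. Moreover,

$$\int_{\mathbb R}\Theta_\tau\,d(\varphi\circ\omega)=\int_0^\infty\Theta_\tau(t)\,|\omega'(t)|\,\big[\varphi'(\tanh t)-\varphi'(-\tanh t)\big]\,dt.$$

This has a positive lower bound independent of $\tau$, because $\Theta_\tau(t)\ge2\tanh t\,(1-\tanh^2t)$ for $t>0$. So (3.12) fails for large $L$. Hence $\lambda_\infty>0$.

**Step 5: a test sequence that detects only the gain.** Consider the nonincreasing sequences $\pi$ that equal $1$ for $i<0$ and tend to $0$ at $+\infty$. Replacing $\pi(i)$ by $(\pi-\mathcal L\pi)(i)$ for $i\ge0$ maps this set into itself. It is a contraction in the supremum norm, with constant $1-\lambda_\infty$. Its fixed point $\pi$ satisfies

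$$\mathcal L\pi(i)=0\quad(i\ge0),\qquad\theta:=1-\pi(0)\in(0,1].$$

For every $m\ge0$,

$$\sum_i[\pi(i+m)+\pi(i-m)]\,[\pi(i-1)-\pi(i+1)]=2.$$

Indeed, the terms $\pi(i-m)\pi(i-1)-\pi(i+1)\pi(i+m)$ telescope to $m+1$, and the remaining terms telescope to $1-m$. It follows that

$$\sum_i\mathcal L\pi(i)\,[\pi(i-1)-\pi(i+1)]=\lambda_\infty.$$

Only $i=-1$ contributes to this sum. Therefore $\mathcal L\pi(-1)=\lambda_\infty/\theta$.

Given $x,z\in E$ and $t\in(0,1)$, apply (3.12) with $h=z-x$ and $G=t\pi+(1-t)S\pi$. We have $G_+=0$, and

$$G(i)=1\ \ (i<0),\qquad G(0)=1-t\theta,\qquad\mathcal LG(0)=\frac{(1-t)\lambda_\infty}\theta,\qquad\mathcal LG(i)=0\ \ (i>0).$$

The first factor in the sum in (3.12) vanishes for $i>0$, and the second vanishes for $i<0$. Since $\psi_0=1$, what remains is

$$\kappa(1-t)\,\big\langle z-x,\ Jz-J(z-t\theta(z-x))\big\rangle\le\theta\,\Delta_p(x,z).\tag{3.13}$$

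**Step 6: cases (ii) and (iii).** In case (ii), identify a one-dimensional subspace of $E$ with $\mathbb R$, and put $s=\min\{1,\kappa-1\}>\sigma_p$. By Lemma 2.2(b), there are real numbers $x,y$ and $z=x_s$ with $\Delta_p(z,y)>\Delta_p(x,y)$. After a change of sign, $x<y<z$.

We must have $y>0$. Otherwise $J'(y+r)\le J'(y-r)$ for all $r>0$, which gives $\Delta_p(z,y)\le\Delta_p(x,y)$. Thus $J$ is convex on $[y,z]$, and

$$Jz-J((1-\theta)z+\theta y)\ge\theta(Jz-Jy).$$

With $t=s/(1+s)$, inequality (3.13) now yields $\kappa(y-x)(Jz-Jy)\le\Delta_p(x,z)$. But (2.4) gives $\Delta_p(x,z)<(1+s)(y-x)(Jz-Jy)$. This contradicts $1+s\le\kappa$.

In case (iii), put $t=1-1/\kappa$ and $s=t\theta/(1-t\theta)>0$. For arbitrary $x,y\in E$, take $z=x_s$. Then $z-t\theta(z-x)=y$ and $z-x=(1+s)(y-x)$, so (3.13) gives

$$(1+s)\langle y-x,Jz-Jy\rangle\le\Delta_p(x,z).$$

By (2.4), condition (b) of Lemma 2.2 holds for this $s$. This contradicts $\sigma(E)=0$ and completes the proof. □

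We record two consequences. The first identifies the best possible gain in $L_p$.

**Corollary 3.5** *Let $X$ be an infinite-dimensional $L_p$ space with $p>2$, and let $\{\alpha_n\}$ satisfy Theorem 3.1(i). Consider the stable schemes for which (1.4) converges for every $u$ and every resolvent with a fixed point. The supremum of their gains is $1+\sigma_p$, and it is approached by memoryless schemes.*

*Proof* The space $X$ contains $\ell_p$ isometrically, so Theorem 3.2(ii) excludes larger gains. Theorem 3.1 covers the memoryless schemes with $-\sigma_p<\beta<1$. □

The second shows that failure already occurs in finite dimensions, with one operator for all anchors and weights.

**Corollary 3.6** *Let $\dim E<\infty$ and $-1<\beta<-\sigma(E)$. There are an integer $D$ and a resolvent $T$ on $E^D$ with $T0=0$ that has the following property. For every $u$ and every $\alpha_n\in[0,1)$ with $\alpha_n\to0$, the iteration*

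$$Jx_{n+1}=\alpha_nJu+(1-\alpha_n)[\beta Jx_n+(1-\beta)JTx_n]$$

*fails to converge for some $x_1$.*

*Proof* Steps 2 and 3 give a profile with $\min\Gamma>0$. By continuity, we may take it finitely supported. Regard $Y$ and $W$ as sequences on $\mathbb Z/L\mathbb Z$. For large $L$, this changes neither $\langle Y,W\rangle$ nor $\Gamma_m$ for $1\le m\le L/2$.

The $L$ pairs $(z_n,w_n)=(S^{-n}Y,S^{-n}W)$, together with $(0,0)$, then form a strictly monotone set. The points $\xi_n=Jz_n+w_n$ satisfy $\xi_{n+1}=\beta\xi_n+(1-\beta)Jz_n$.

For small $\epsilon>0$, the set remains monotone when each $w_n$ is replaced by the closed $\epsilon$-ball around it. Take a maximal monotone extension and add the normal cone of a large ball centred at $0$. The sum is maximal monotone, since $0$ is interior to that ball. Its resolvent $T$ has bounded range and closed graph, so it is continuous. Also, $Tx=z_n$ whenever $\|Jx-\xi_n\|\le\epsilon$.

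For all $n$ beyond some $n_0$, the bound $\|Jx_n-\xi_n\|\le\epsilon$ thus implies

$$\|Jx_{n+1}-\xi_{n+1}\|\le|\beta|\epsilon+\alpha_n\|Ju-\xi_{n+1}\|\le\epsilon.$$

Each map $Jx_n\mapsto Jx_{n+1}$ is a nonzero multiple of the identity plus a bounded continuous map. It is onto by Brouwer's theorem, so we can choose $x_1$ with $Jx_{n_0}=\xi_{n_0}$. Then $Tx_n=z_n$ for $n\ge n_0$. This sequence is periodic and nonconstant, so $\{x_n\}$ cannot converge. □

**Remark 3.7** The passage from $E$ to a sum of copies of $E$ is needed for resolvents. On $\mathbb R$, the map $JTJ^{-1}$ is nondecreasing and $1$-Lipschitz, so every $\beta\in[-1,1)$ gives bounded iterates when $T$ has a fixed point. For schemes with memory and $0<\sigma(E)<\sigma_p$, we have proved sharpness in the class $\mathcal B$ only, and not for resolvents.

## 4 Applications

### 4.1 Zeros of maximal monotone operators

Let $M_1$ and $M_2$ be maximal monotone operators on $E_1$ and $E_2$. Taking $T_i=\operatorname{Res}_{M_i}$ in (1.1) gives the problem

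$$\text{find } x\in M_1^{-1}0\cap\operatorname{Argmin}f,\quad y\in M_2^{-1}0\cap\operatorname{Argmin}g\quad\text{with}\quad Ax=By,\tag{4.1}$$

which is treated in Taiwo et al. (2019, Theorem 4.2).

**Theorem 4.1** *Let $E_1$ be an infinite-dimensional $L_p$ space or a space $\ell_p(E)$. Let $\beta_n=\beta<1$, and let the other parameters of (1.2) be as in Theorem 3.1.*

(a) *If $\beta>-\sigma(E_1)$, then (1.2) converges strongly to a solution of every consistent problem (4.1).*

(b) *If $\beta<-\sigma(E_1)$, then $\|x_n\|$ grows exponentially for some consistent problem (4.1), some anchor and some starting point.*

*Proof* Part (a) follows from Theorem 3.1. For (b), let $A$, $B$, $f$, $g$ and $M_2$ vanish. If $\beta\ge-1$, apply Theorem 3.2(i). If $\beta<-1$, let $M_1$ be the normal cone of $\{0\}$ and take $u=0\ne x_1$. Then $Jx_{n+1}=(1-\alpha_n)\beta Jx_n$. □

### 4.2 Reflected and inertial proximal point methods

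**Theorem 4.2** *Let $\alpha_n=1/(n+1)$. In $\ell_p(E)$, the iteration*

$$Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\big[2J\operatorname{Res}_Mx_n-Jx_n\big],\qquad x_1=u,$$

*converges for every $u$ and every maximal monotone $M$ with a zero if and only if $p=2$ and $E$ is a Hilbert space.*

*Proof* In a Hilbert space the reflected resolvent is nonexpansive, and Halpern's iteration with these weights converges for nonexpansive mappings with a fixed point (Wittmann 1992). In every other case $\sigma(E)<1$, and Theorem 3.2(i) applies. □

**Theorem 4.3** *Let $X$ be an infinite-dimensional $L_p$ space with $p>2$. Let $\sigma_p/(1+\sigma_p)<\vartheta<1$, and let $\alpha_n\in[0,1)$ tend to $0$. For some $u$ and some resolvent $T$ with $T0=0$, the sequence*

$$Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\big[JTx_n+\vartheta(JTx_n-JTx_{n-1})\big],\qquad x_0=x_1=u,$$

*grows exponentially.*

*Proof* The scheme has $a=0$, so it is stable. Its gain is $1/(1-\vartheta)>1+\sigma_p$. Apply Theorem 3.2(ii). □

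## 5 Examples

In this section, we evaluate the threshold in concrete spaces.

**Example 5.1** For real $x<y<z$, the equality $\Delta_p(x,y)=\Delta_p(z,y)$ says that $Jy$ is the slope of the chord of $|t|^p/p$ over $[x,z]$. By Lemma 2.2(b), $\sigma_p$ is the infimum of the ratios in which this mean value point divides the interval.

Let $p=4$, and normalize $[x,z]=[c-1,c+1]$ and $y=c+e$. Then $y^3=c^3+c$, that is,

$$3ec^2+(3e^2-1)c+e^3=0.$$

This has a real solution $c$ exactly when $3e^4+6e^2\le1$. Therefore

$$\sigma_4=\frac{1-e_*}{1+e_*}=0.4354\ldots,\qquad e_*=\sqrt{2/\sqrt3-1}.$$

The bound in Theorem 4.3 is then $(1-e_*)/2=0.3033\ldots$. In Hilbert spaces, Alvarez and Attouch (2001) proved weak convergence for $\alpha_n=0$ and every $\vartheta\in[0,1/3)$. That range does not extend to $L_4$.

**Example 5.2** We show that $\sigma_p\sim(\log p)/(2p)$ as $p\to\infty$. In Example 5.1, the case $y=0$ gives the ratio $1$, so we normalize $y=1$.

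Put $\psi(t)=|t|^p-1-p(t-1)$, and let $\psi(x)=\psi(z)$ with $x=1-r<1<z$. Since $\psi(1+r)\ge\psi(1-r)$, we have $z-1\le r$. Thus $\sigma_p=\inf_{r>0}(z-1)/r$.

For $r=2$, we get $z^p=2p+1+p(z-1)\le4p+1$. Hence

$$\sigma_p\le\tfrac12\big((4p+1)^{1/p}-1\big).$$

For the lower bound, let $p\ge6$ and note that $z^p\ge|x|^p+pr$. There are three cases.

- If $r\ge2$, then $z\ge\max\{r-1,(2p)^{1/p}\}$. So $(z-1)/r\ge(z-1)/(z+1)\ge\tanh\big(\log(2p)/(2p)\big)$.
- If $3/p\le r\le2$, then $(z-1)/r\ge\log(pr)/(pr)\ge\log(2p)/(2p)$.
- If $r\le3/p$, then $\psi''$ varies by a bounded factor on $[1-r,1+r]$. So $(z-1)/r$ is bounded below by a positive absolute constant.

The best gain in Corollary 3.5 is therefore $1+(1+o(1))(\log p)/(2p)$.

**Example 5.3** Let $p=2$. Let $E$ be the Day–James plane whose norm is the $\ell_{3/2}$ norm where $t_1t_2\ge0$, and the Euclidean norm elsewhere. The gradients of the two squared norms agree on the axes, and both squared norms are strongly convex. Hence $E$ is $2$-uniformly convex and uniformly smooth.

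For $s>0$, as $t\downarrow0$,

$$\Delta_2\big((1,st),(1,0)\big)\sim\tfrac23(st)^{3/2},\qquad\Delta_2\big((1,-t),(1,0)\big)=\tfrac12t^2.$$

By Lemma 2.2(b), $\sigma(E)=0$. The space $\ell_2(E)$ is isomorphic to a Hilbert space, but every constant $\beta<0$ fails there for some resolvent, by Theorem 4.1. So does every stable scheme of gain greater than $1$, by Theorem 3.2(iii).

Over the whole class of spaces considered by Taiwo et al. (2019), the constant parameters $\beta<1$ that are admissible for resolvents are therefore exactly those in $[0,1)$.
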